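\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rema}[theo]{Remark}
\newtheorem{exam}[theo]{Example}

\title{Row-sparse generalized inverses of column-sparse matrices:\\
sharp guarantees for two nonzeros per column}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each column basis of a rank-$r$ matrix $A$ gives an ah-symmetric reflexive
generalized inverse with exactly $r$ nonzero rows. The general guarantees on
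its \emph{loss}, the ratio of its norm to the unrestricted minimum, are powers
of $r$. We ask whether sparsity of $A$ itself makes the loss small. We
establish that if every column of $A$ has at most two nonzeros, of arbitrary
signs and magnitudes, then some basis has loss $O(\sqrt{\log r})$ for the
$2{,}1$-norm, and some basis has loss $O(1)$ for the $1$-norm. The order
$\sqrt{\log r}$ is best possible, already for incidence matrices of graphs, and
even if $r^{1-\epsilon}$ extra rows are allowed. With three nonzeros per
column, every basis can have loss $\Omega(r^{1/8})$ for both norms. As a
consequence, when a budget of conductance is distributed over a graph so as to
minimize total effective resistance, the worst-case price of using only a
spanning tree is $\Theta(\log r)$.
\end{abstract}

\noindent\textbf{Keywords:} generalized inverse, row sparsity, 2,1-norm,
generalized network, effective resistance, approximation algorithm.

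\section{Introduction}\label{sec:intro}

Let $A\in\R^{m\times n}$ have rank $r\ge1$. The equations of Penrose
\cite{Penrose},
\[
\text{(P1)}\ AHA=A,\quad \text{(P2)}\ HAH=H,\quad
\text{(P3)}\ (AH)^\top=AH,\quad \text{(P4)}\ (HA)^\top=HA,
\]
single out the pseudoinverse $A^\dagger$, but least squares needs only two of
them. A solution of (P1) is a \emph{generalized inverse}. It is called
\emph{reflexive} when (P2) holds and \emph{ah-symmetric} when (P3) holds.
Together, (P1) and (P3) say that $AH=\Pi:=AA^\dagger$, and then $Hb$ minimizes
$\norm{Ax-b}_2$ for every $b$. Each zero row of $H$ is a variable that these
solutions never use.

For $p\in\{1,2\}$, let $\norm H_{p,1}:=\sum_j\norm{H_{j\cdot}}_p$; the case
$p=1$ is the entrywise $1$-norm. Put
\[
z_p^*:=\min\{\norm H_{p,1}: AH=\Pi\}.
\]
This benchmark does not impose reflexivity, and $z_2^*$ is even the minimum
over all generalized inverses \cite{PFLX24}. For a set $K$ of $k$ columns of
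rank $r$, let $z_p(K)$ be the minimum over the ah-symmetric reflexive
generalized inverses that vanish outside the rows $K$. Following Fampa and Lee
\cite{FL}, we call $z_p(K)/z_p^*$ the \emph{loss} of $K$. The sparsest choice
is a \emph{basis} $T$, with $k=r$. It supports just one solution of $AH=\Pi$,
the \emph{column-block solution} $H_T$ of \cite{XFLP}, which is reflexive.
Three kinds of guarantee are available.
\begin{itemize}
\item \emph{Volume.} Determinant local search finds a basis with loss at most
$r(1+\epsilon)$ for both norms \cite{XFLP,PFLX25}. In \cite{FL}, a local
maximizer of the volume over $k$-subsets is shown to have $2{,}1$-norm loss at
most $\sqrt{kr/(k-r+1)}$. The proof bounds a certificate $\rho(K)$, the largest
$\ell_1$-norm needed to express a column of $A$ through the columns in $K$.
\item \emph{A-optimal design.} Minimizing the $2{,}1$-norm is equivalent to
continuous A-optimal design \cite{Elfving,SP}. Hence the rounding of
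\cite{NST} gives a support with $2{,}1$-norm loss at most $\sqrt{k/(k-r+1)}$,
which is $\sqrt r$ for a basis.
\item \emph{Stretch.} If $A$ is the incidence matrix of a connected graph,
bases are spanning trees. Rerouting each row of an optimal $H$ through a tree
bounds the loss by a weighted average stretch, which can be made
$O(\log r\log\log r)$ \cite{AN}. This argument cannot go below order $\log r$,
the average stretch that grids require \cite{AKPW}.
\end{itemize}
In \cite{FL}, sparsity is asked of $H$ alone, and both the extremal examples
and the test instances are dense. Many least-squares problems have very sparse
columns, however. For instance, an arc of a network with gains and losses
enters only two equations. We ask how the loss of the best support depends on
the number of nonzeros per column.

\medskip\noindent\textbf{Contribution.} Call $A$ \emph{$s$-sparse} if each of
its columns has at most $s$ nonzeros. We prove the following.
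\begin{enumerate}
\item A \emph{guarantee} (Theorem~\ref{thm:main}): every real $2$-sparse matrix
has a basis with $2{,}1$-norm loss at most $760\sqrt{1+\ln r}$, and a basis
with $1$-norm loss at most $61$. Nothing is assumed about the nonzero entries.
The proof is constructive.
\item A \emph{matching lower bound} (Proposition~\ref{prop:grid}): on some
incidence matrices, every $k$-subset has $2{,}1$-norm loss
$\Omega(\sqrt{\log(r/(k-r+1))})$. So, for fixed $\epsilon>0$ and
$r\le k\le r+r^{1-\epsilon}$, the worst-case loss of the best support on
$2$-sparse matrices is $\Theta(\sqrt{\log r})$.
\item A \emph{threshold} (Proposition~\ref{prop:three}): on some $3$-sparse
matrices, every basis has loss $\Omega(r^{1/8})$ for both norms.
\item An \emph{application} (Corollary~\ref{cor:res}): in the
effective-resistance problem of Ghosh, Boyd and Saberi \cite{GBS}, the best
weighted spanning tree is within a factor $O(\log r)$ of the best weighting of
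the whole graph, and this is tight.
\end{enumerate}
Neither volume nor the certificate $\rho$ can give these guarantees
(Example~\ref{ex:vol}).

\medskip\noindent\textbf{What is borrowed and what is new.} The shape of basic
solutions in Lemma~\ref{lem:exit} is standard for generalized networks
\cite[Chapter~15]{AMO}. Lemma~\ref{lem:red}(a) adapts Wong's shortest-path-tree
argument \cite{Wong}. Theorem~\ref{thm:moat} extends moat packing \cite{JP}
from metrics to arbitrary $2$-sparse matrices. Merging two demands and choosing
the survivor at random, in proportion to weight, comes from \cite{MMP,GE},
where it gives $O(\log r)$ approximations to the best \emph{tree}. Case~1 of
Lemma~\ref{lem:uncross} is the classical argument that concave-cost flows have
optimal solutions on trees \cite{Zangwill}. The logarithmic cost of trees in
Proposition~\ref{prop:grid} is a discrete form of the fact that $1/2$ is the
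critical exponent of planar branched transport \cite{BCM}.

For ordinary incidence matrices, the order $\sqrt{\log r}$ could also be
derived from the constant integrality gap of single-sink buy-at-bulk
\cite{Talwar}, by comparing a Lorentz norm with the Euclidean norm. We have not
seen this recorded, and it does not cover unequal entries within a column. The
main new steps are Theorem~\ref{thm:round}, which passes from overlapping
routes to a basis in the presence of gains of either sign, and
Proposition~\ref{prop:merge}, which compares random merging directly with the
convex optimum.

\medskip\noindent\textbf{Notation.} The columns of $A$ are $a_1,\ldots,a_n$,
$M:=\{1,\ldots,m\}$, $e_v$ is a standard unit vector, and $y_+:=\max\{y,0\}$.
For $2$-sparse $A$, the multigraph $G(A)$ has vertex set $M$, an edge for each
column with two nonzeros, and a loop for each column with one. An
\emph{incidence matrix} has columns $e_x-e_y$. A \emph{scaled} incidence matrix
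is obtained from one by multiplying rows and columns by nonzero numbers. We
write $z_p^*(A)$ and $z_p(T;A)$ when the matrix needs to be named.

\section{Reduction and routings}\label{sec:red}

Until Section~\ref{sec:limits}, $A$ is $2$-sparse. Zero rows and columns may be
deleted. The components of $G(A)$ then make $A$ and $\Pi$ block diagonal.
Zeroing the off-diagonal blocks of $H$ preserves $AH=\Pi$, so $z_p^*$ and
$z_p(K)$ are sums over the components. The next lemma handles a component that
lacks full row rank.

\begin{lemm}\label{lem:red}
Let $G(A)$ be connected and $r<m$. Then $r=m-1$, and $\Pi=I-hh^\top$ for a unit
vector $h$ with no zero entry. Moreover:
\begin{enumerate}
\item[(a)] Some basis $T$ has $z_1(T)\le3z_1^*$.
\item[(b)] The matrix $A^u$ obtained by deleting row $u$ has full row rank and
the same bases as $A$. For every basis $T$, $z_2(T;A)\le z_2(T;A^u)$. Also,
$\sum_uh_u^2\,z_2^*(A^u)\le\sqrt2\,z_2^*(A)$.
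\end{enumerate}
\end{lemm}

\begin{proof}
A left null vector that vanishes at one vertex vanishes at its neighbors, and
hence everywhere. This gives the first assertion, and shows that each row of
$A$ is a combination of the others. Below, $u$ is a random vertex with
distribution $\nu:=(h_x^2)_{x\in M}$.

(a) Each column of $\Diag(h)A$ has the form $(e_x-e_y)/\ell$ with $\ell>0$. Let
$\dist$ be the shortest-path metric for these lengths $\ell$. Column $v$ of the
equation $AH=\Pi$ reads $\Diag(h)AH_{\cdot v}=h_v(e_v-\nu)$. Taking the inner
product with $\dist(v,\cdot)$ gives
$\norm{H_{\cdot v}}_1\ge|h_v|\sum_x\nu_x\dist(v,x)$. In a shortest-path tree
$T$ rooted at $u$, the path from $v$ to $x$ has length at most
$2\dist(v,u)+\dist(v,x)$. Hence
\[
\E\norm{(H_T)_{\cdot v}}_1\le3|h_v|\sum_x\nu_x\dist(v,x),
\]
and we sum over $v$.

(b) Take the right inverse of $A^u$ supported on $T$, and insert a zero column
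in position $u$ to obtain $Y$. Then $AY=I-e_uh^\top/h_u$, so $H_T=Y\Pi$, and
$\Pi$ does not increase Euclidean row norms. Next, let $H$ attain $z_2^*(A)$.
Replacing $H$ by $H\Pi$, we may assume $Hh=0$. The matrix
$X:=H-H_{\cdot u}h^\top/h_u$ has column $u$ equal to zero, and
$AX=I-e_uh^\top/h_u$. So its other columns form a right inverse of $A^u$.
Finally,
$\E\norm{X_{j\cdot}}_2^2=\norm{H_{j\cdot}}_2^2+\sum_uH_{ju}^2
=2\norm{H_{j\cdot}}_2^2$, and Jensen's inequality applies.
\end{proof}

From here through Proposition~\ref{prop:merge}, we assume $r=m$, so that
$\Pi=I$. If $a_j$ has its nonzeros in rows $x$ and $y$, then
\begin{equation}\label{eq:step}
e_x=a_j/A_{xj}+\gamma e_y,\qquad \gamma:=-A_{yj}/A_{xj}.
\end{equation}
Thus column $j$ moves a unit demand from $x$ to $y$, multiplying it by
$\gamma$. A column with one nonzero absorbs the demand. We build right inverses
from such moves, allowing at first several different moves out of one vertex.

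\begin{defi}
A \emph{routing} is a finite set of \emph{nodes} with the following data. Each
node $b$ has a \emph{site} $x\in M$, a column $j$ with $A_{xj}\ne0$, and
\emph{length} $\ell_b:=1/|A_{xj}|$. If $a_j$ has a second nonzero, in row $y$,
then $b$ has \emph{gain} $\gamma_b:=-A_{yj}/A_{xj}$ and points to a
\emph{successor} node with site $y$. Otherwise $b$ has no successor. Each
vertex $v$ points to a \emph{start node} $s(v)$ with site $v$. For each cycle
$C$ of the successor map, the product $\gamma(C)$ of its gains must lie in
$[-1,1)$.
\end{defi}

The \emph{route} of $b$ starts at $b$ and follows successors, ending at a node
without successor or just before a node would be repeated. For $c$ on this
route, let $f_b(c)$ be the product of the gains of the nodes before $c$, and
put $f_b(c):=0$ for all other $c$. We abbreviate $f_v:=f_{s(v)}$. Set
$\bar\ell_c:=\ell_c/(1-\gamma(C))$ if $c$ lies on a cycle $C$, and
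$\bar\ell_c:=\ell_c$ otherwise. For fixed $p\in\{1,2\}$, the \emph{load} of $c$
and the \emph{cost} of the routing are
\[
q_c:=\sum_{v\in M}|f_v(c)|^p,\qquad \Gamma:=\sum_c\bar\ell_c\,q_c^{1/p}.
\]
Nodes of load zero may always be discarded. A cycle is \emph{simple} if its
nodes have distinct sites.

\begin{lemm}\label{lem:route}
A routing of cost $\Gamma$ gives a right inverse $X$ of $A$, supported on the
columns that it uses, with $\norm X_{p,1}\le\Gamma$. If all nodes have distinct
sites, then these columns form a basis $T$, and $z_p(T)\le\Gamma$.
\end{lemm}

\begin{proof}
Apply \eqref{eq:step} along the route of $s(v)$. If the route enters a cycle
$C$ at site $x$, then one turn around $C$ expresses $(1-\gamma(C))e_x$ through
the columns of $C$. Therefore $e_v=\sum_c\pm\bar\ell_cf_v(c)\,a_{j(c)}$, where
$j(c)$ is the column of $c$ and the sign depends only on $c$. The triangle
inequality gives the norm bound. If the sites are distinct, then there are
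exactly $r$ nodes, and their columns span $\R^r$.
\end{proof}

For $v\in S\subseteq M$, define
\begin{equation}\label{eq:delta}
\delta_v(S):=\min\big\{\norm\xi_1:\ A\xi-e_v\in
\operatorname{span}\{e_u:u\in S\setminus\{v\}\}\big\}.
\end{equation}
We call $\sum_c\bar\ell_c|f_b(c)|$ the \emph{unit cost} of a chain of nodes
with first node $b$.

\begin{lemm}[{cf.\ \cite[Chapter~15]{AMO}}]\label{lem:exit}
There is a chain of nodes with distinct sites, starting at site $v$ and of unit
cost $\delta_v(S)$, for which one of the following holds.
\begin{enumerate}
\item[(i)] It ends in a node without successor, or in a simple cycle with gain
in $[-1,1)$.
\item[(ii)] It follows a path of $G(A)$ to some $u\in S\setminus\{v\}$, with
total gain $\gamma\ne0$. The reversed path then gives a chain from $u$ to $v$
with total gain $1/\gamma$ and unit cost $\delta_v(S)/|\gamma|$.
\end{enumerate}
\end{lemm}

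\begin{proof}
Delete the rows $S\setminus\{v\}$ to obtain $A'$. Take an optimal $\xi$ whose
support indexes independent columns of $A'$, and let $F$ be the corresponding
subgraph of $G(A')$. By independence, $F$ is connected, contains $v$, and has
at most as many columns as vertices. Each vertex of $F$ other than $v$ meets at
least two of these columns, because its equation has right-hand side zero.
Counting nonzeros shows that $F$ is a path from $v$, possibly empty, followed
by a loop or a cycle.

A loop of $G(A')$ is either a loop of $G(A)$ or an edge to $S\setminus\{v\}$. A
cycle has gain different from $1$, by independence. Reversal inverts its gain,
so one of its orientations has gain in $[-1,1)$. Again by independence, the
coefficients obtained from \eqref{eq:step} are those of $\xi$. In case (ii),
$e_v=A\xi+\gamma e_u$, and the reversed path realizes
$e_u=-A\xi/\gamma+e_v/\gamma$.
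\end{proof}

\section{A packing certificate}\label{sec:cert}

Clearly $\delta_v(S)\le\norm{H_{\cdot v}}_1$ for every right inverse $H$. For
$2$-sparse matrices these bounds can be added while charging each row of $H$
for only its largest entry.

\begin{theo}\label{thm:moat}
If $AH=I$, $\emptyset\ne S\subseteq M$, and $\lambda\in\R^S_+$, then
\[
\sum_{v\in S}\lambda_v\delta_v(S)\le2\sum_{j=1}^n\max_{v\in S}\lambda_v|H_{jv}|.
\]
\end{theo}

\begin{proof}
By linear-programming duality, for each $v\in S$ there is $\phi_v\in\R^M$ with
$\norm{A^\top\phi_v}_\infty\le1$, $\phi_v(v)=\delta_v(S)$, and $\phi_v=0$ on
$S\setminus\{v\}$. Define $\Theta:\R^S\to\R^S$ by
\[
\Theta(y)_v:=\operatorname{sign}(y_v)\Big(|y_v|-\max_{u\ne v}|y_u|\Big)_+,
\]
an empty maximum being zero. This map is continuous, and
$\Theta(\alpha y)=\alpha\Theta(y)$ for all real $\alpha$. Wherever the signs of
the $y_u$ and the order of the $|y_u|$ are fixed, $\Theta$ is linear with at
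most one nonzero coordinate, of the form $y_v\pm y_u$ or $y_v$. Subdividing a
segment accordingly gives
$\norm{\Theta(y)-\Theta(y')}_1\le2\norm{y-y'}_\infty$.

Put $\Phi(x):=(\phi_v(x))_{v\in S}$ and $\psi_v(x):=\Theta(\Phi(x))_v$. Because
$\Phi(v)=\delta_v(S)e_v$, we have $\psi_v(v)=\delta_v(S)$. Write a column as
$a_j=\alpha e_x-\alpha'e_{x'}$, allowing $\alpha'=0$. Then
\[
\sum_{v\in S}|a_j^\top\psi_v|
=\norm{\Theta(\alpha\Phi(x))-\Theta(\alpha'\Phi(x'))}_1
\le2\max_{v\in S}|a_j^\top\phi_v|\le2 .
\]
Now multiply the identity
$\delta_v(S)=\psi_v^\top AHe_v=\sum_j(a_j^\top\psi_v)H_{jv}$ by $\lambda_v$,
and sum over $v$.
\end{proof}

\section{From routings to column-block solutions}\label{sec:round}

In an ordinary network, routes that meet can be joined, and a route that
revisits a vertex can be shortened. With gains, a detour may be useful because
it shrinks the demand, and different absorbing cycles may overlap. We show that
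all of this can be undone at a constant price.

\begin{theo}\label{thm:round}
If $A$ has a routing of cost $\Gamma$ whose cycles are simple, then it has a
basis $T$ with $z_p(T)\le61\Gamma$ if $p=1$, and $z_p(T)\le76\Gamma$ if $p=2$.
\end{theo}

For distinct nodes $b,c$ with the same site, to \emph{fuse $c$ into $b$} is to
redirect to $b$ all pointers to $c$, including start pointers, and to delete
$c$. Given positive weights $w_c$, the \emph{price} of a node and the
\emph{energy} of the routing are
\[
\pi(b):=\sum_cw_c|f_b(c)|^p,\qquad \sum_{v\in M}\pi(s(v))=\sum_cw_cq_c .
\]
If $c$ is on the route of $b$ and $d$ is on the route of $c$, then
$f_b(c)f_c(d)$ equals $f_b(d)$, or $\gamma(C)f_b(d)$ for a cycle $C$. Because
$|\gamma(C)|\le1$,
\begin{equation}\label{eq:mono}
|f_b(c)|^p\,\pi(c)\le\pi(b).
\end{equation}
Call a routing \emph{tidy} if each node on a cycle is the only node at its
site.

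\begin{lemm}\label{lem:tidy}
Under the hypothesis of Theorem~\ref{thm:round}, for every $\beta>0$ the matrix
$[\,A\ \ \beta^{-1}I\,]$ has a tidy routing of cost at most $61\Gamma$ if
$p=1$, and at most $19\Gamma$ if $p=2$.
\end{lemm}

\begin{proof}
In this proof $\bar\ell_c$ and $q_c>0$ refer to the given routing, whose cycles
we call \emph{original}. Start with the weights
$w_c^0:=\bar\ell_cq_c^{1/p-1}$, for which the energy is $\Gamma$.

\emph{Opening cycles.} Suppose that $c$ lies on a surviving original cycle $C$,
and that another node $b$ at the same site has $\pi(b)\le\pi(c)/4$. As $C$ is
simple, $b\notin C$. Fuse $c$ into $b$, and halve the weights on the rest of
$C$. This destroys $C$. It creates a cycle only if $c$ was on the route of $b$.
The gain of that cycle is $f_b(c)$, which has absolute value at most $1/2$ by
\eqref{eq:mono}.

No price increases. Indeed, let the old route of $d$ enter $C$ at $c_0$, so
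that $\pi(d)=P+|f_d(c_0)|^p\pi(c_0)$, where $P$ accounts for the nodes before
$c_0$. The new route agrees with the old one until just before $c$, and then
follows an initial part of the old route of $b$. In terms of the old prices,
its price is at most
\[
P+|f_d(c_0)|^p\big(\tfrac12\pi(c_0)+|f_{c_0}(c)|^p\pi(b)\big)
\le P+\tfrac34|f_d(c_0)|^p\pi(c_0),
\]
by \eqref{eq:mono}. Routes that avoid $C$ are unchanged, and a start pointer
that moves from $c$ to $b$ moves to a lower price. So the energy does not
increase. Repeat this operation, with current prices, while it applies. Each
weight is halved at most once.

\emph{Isolating cycles.} Choose a maximal family $\mathcal F$ of surviving
original cycles with pairwise disjoint sets of sites. For each node $c$ on
these cycles, fuse into $c$ all other nodes $b$ at its site. These nodes
satisfy $\pi(c)<4\pi(b)$. If $b$ is the first fused node on the route of
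$s(v)$, then the price paid by $v$ grows by at most
$|f_v(b)|^p\pi(c)\le4\pi(s(v))$. So the energy is now at most $5\Gamma$. No
cycle has been created, and by maximality the original cycles outside
$\mathcal F$ are gone. The resulting loads $q'$ satisfy
$\sum_cw_c^0q'_c\le10\Gamma$, and H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_c\bar\ell_c(q'_c)^{1/p}
=\sum_c\big(\bar\ell_cq_c^{1/p}\big)^{1-1/p}\big(w_c^0q'_c\big)^{1/p}
\le10^{1/p}\,\Gamma .
\end{equation}

\emph{Unrolling cycles.} Each cycle outside $\mathcal F$ now has gain of
absolute value at most $1/2$. Replace it by a path made of consecutive copies
$0,1,\ldots,Q$ of the cycle, with all outside pointers leading to copy $0$. End
the path in a node that uses a column of $\beta^{-1}I$. The routing is now
tidy. At copy $i$ of $c$, the coefficient of each $v$ has absolute value at
most $\min\{1,2^{1-i}\}|f_v(c)|$. So the copies of $c$ together cost at most
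$3\ell_c(q'_c)^{1/p}$, and the cost of the final nodes tends to zero as
$Q\to\infty$. Because $\ell_c\le2\bar\ell_c$ for every node, \eqref{eq:holder}
bounds the total cost by $6\cdot10^{1/p}\Gamma+o(1)$. Finally, $60<61$ and
$6\sqrt{10}<19$.
\end{proof}

\begin{lemm}\label{lem:uncross}
A tidy routing of cost $\Gamma$ can be transformed into a routing with distinct
sites and cost at most $p^2\Gamma$. If the result has no cycles, then its cost
is at most $\Gamma$.
\end{lemm}

\begin{proof}
Put $\tilde\ell_c:=\bar\ell_c/p^2$ on cycles and $\tilde\ell_c:=\ell_c$
elsewhere, and let $\tilde\Gamma:=\sum_c\tilde\ell_cq_c^{1/p}$. Thus
$\tilde\Gamma\le\Gamma\le p^2\tilde\Gamma$, with $\tilde\Gamma=\Gamma$ in the
absence of cycles. It suffices to show that if two nodes share a site, then
there is a tidy routing with fewer nodes and no larger $\tilde\Gamma$.

Discard nodes of load zero, and use the weights
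$w_c:=\tilde\ell_cq_c^{1/p-1}$. By concavity, for all $q'\ge0$,
\begin{equation}\label{eq:concave}
\sum_c\tilde\ell_c(q'_c)^{1/p}\le\tilde\Gamma+\frac1p\sum_cw_c(q'_c-q_c).
\end{equation}
Say that $b$ \emph{precedes} $c$ if $c\ne b$ lies on the route of $b$. Nodes
that share a site are not on cycles, and precedence is acyclic on nodes that
are not on cycles.

\emph{Case 1: there are distinct $b,c$ at one site such that
$\pi(b)\le\pi(c)$ and $b$ does not precede $c$.} Fuse $c$ into $b$. The cycles
are unchanged, and the energy changes by $q_c(\pi(b)-\pi(c))\le0$. So
\eqref{eq:concave} applies.

\emph{Case 2: there is no such pair.} Then, of any two nodes at one site, one
precedes the other, and the earlier one has no larger price. Call a node a
\emph{repeat} if it is preceded by a node at the same site. Choose a repeat
$c^*$ that is preceded by no repeat, and a node $b^*$ at its site that precedes
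it. Let $L$ consist of the nodes on the route of $b^*$ before $c^*$. No node of
$L$ is a repeat. Hence the sites in $L$ are distinct, and every other node at
the site of some $b\in L$ is a repeat of price at least $\pi(b)$. Fuse each
such node into the corresponding $b$. This closes $L$ into a cycle and creates
no other cycle. Let $\gamma$ be its gain, and let primes refer to the new
routing.

For $b\in L$ with old successor $b^+$, we have
$\pi(b)=w_b+|\gamma_b|^p\pi(b^+)$. Also $\pi(c^*)\ge\pi(b^*)$. Going once
around $L$ therefore gives
\begin{equation}\label{eq:loop}
(1-|\gamma|^p)\,\pi(b)\ge\sum_{c\in L}w_c|f'_b(c)|^p\qquad(b\in L).
\end{equation}
In particular $|\gamma|<1$, so we again have a tidy routing.

For each $v$ whose old route meets a site of $L$, let $d_v$ be the first node
at which it does so, and put $\Delta:=\sum_v|f_v(d_v)|^p\pi(d_v)$. Cutting
these routes just before $d_v$ lowers the energy by $\Delta$ and leaves exactly
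the new loads outside $L$. By \eqref{eq:concave}, the nodes outside $L$ now
contribute at most $\tilde\Gamma-\Delta/p$.

An old route through $c\in L$ meets no repeat before $c$, so it is unchanged up
to $c$. Hence $q'_c\ge q_c$ on $L$, and \eqref{eq:loop} yields
\[
\sum_{c\in L}\ell_c(q'_c)^{1/p}\le\sum_{c\in L}w_cq'_c
\le(1-|\gamma|^p)\Delta\le p(1-\gamma)\Delta .
\]
Dividing by $p^2(1-\gamma)$, we see that $L$ contributes at most $\Delta/p$. So
$\tilde\Gamma$ has not increased.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Apply Lemma~\ref{lem:tidy} with $\beta:=77\Gamma$, and then
Lemma~\ref{lem:uncross}. The result has distinct sites and cost at most
$61\Gamma$ or $76\Gamma$, respectively. Each of its nodes is a start node, so
has load at least $1$. A node using a column of $\beta^{-1}I$ would thus cost
at least $\beta$, and so there is none. Lemma~\ref{lem:route} gives the basis.
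\end{proof}

\section{Randomized merging}\label{sec:merge}

It remains to find an inexpensive routing for $p=2$. We maintain a set $S$ of
active vertices and numbers $\sigma_v$, where $\sigma_v^2$ is the load
collected at $v$. Initially $S=M$ and all $\sigma_v=1$. While
$S\ne\emptyset$, choose $v\in S$ minimizing $\sigma_v\delta_v(S)$, and take the
chain of Lemma~\ref{lem:exit}.
\begin{itemize}
\item In case (i), give this chain to $v$, and remove $v$ from $S$.
\item In case (ii), put $g:=|\gamma|\sigma_v/\sigma_u$. With probability
$1/(1+g^2)$, give the chain to $v$, remove $v$, and multiply $\sigma_u^2$ by
$1+g^2$. Otherwise give the reversed chain to $u$, remove $u$, and multiply
$\sigma_v^2$ by $1+g^{-2}$.
\end{itemize}
Every chain consists of new nodes. The start node of a vertex is the first node
of its chain, and a chain leading to another vertex points to the eventual
start node of that vertex. We set $\sigma_v:=0$ once $v$ has been removed.

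\begin{prop}\label{prop:merge}
The procedure gives a routing with simple cycles whose expected cost, for
$p=2$, is at most $10\sqrt{1+\ln r}\;z_2^*$.
\end{prop}

\begin{proof}
\emph{Cost of a step.} Chains point only to later chains, so all cycles come
from case (i) and are simple. The two updates add $\gamma^2\sigma_v^2$ to
$\sigma_u^2$, or $\gamma^{-2}\sigma_u^2$ to $\sigma_v^2$. Hence the load of a
start node is the value of $\sigma^2$ just before its vertex is removed, and
its chain costs $\sigma$ times the unit cost. Let $\theta_i$ be the minimum of
$\sigma_v\delta_v(S)$ at the step with $|S|=i$. This step costs $\theta_i$ in
case (i). In case (ii) it costs $\theta_i$ or $\theta_i/g$, with conditional
expectation $\theta_i(1+g)/(1+g^2)\le\frac54\theta_i$.

\emph{Size of the loads.} Case (ii) preserves the conditional expectations of
both $\sigma_u^2$ and $\sigma_v^2$. So each $\sigma_v^2$ is a nonnegative
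supermartingale starting at $1$. By the maximal inequality, the largest value
$\sigma_v^*$ ever taken by $\sigma_v$ satisfies
\begin{equation}\label{eq:tail}
\Pr(\sigma_v^*>t)\le t^{-2}\qquad(t>0).
\end{equation}

\emph{Summing the steps.} Let $H$ attain $z_2^*$, and let $v_i$ be the vertex
removed when $|S|=i$. At that step $S=\{v_1,\ldots,v_i\}$. Apply
Theorem~\ref{thm:moat} with $\lambda_v:=\sigma_v$ for $v=v_l$, $i/2<l\le i$,
and $\lambda_v:=0$ otherwise. This choice depends on later steps, which is
harmless because the theorem holds for all $\lambda$. With
$Z_{jv}:=\sigma_v^*|H_{jv}|$ and any $\tau_j\ge0$, we obtain
\[
\frac i2\,\theta_i\le2\sum_j\max_{i/2<l\le i}Z_{jv_l}
\le2\sum_j\Big(\tau_j+\sum_{i/2<l\le i}(Z_{jv_l}-\tau_j)_+\Big).
\]
Put $\eta:=1+\ln r$. Because $\sum_{i\le r}1/i\le\eta$ and
$\sum_{l\le i<2l}1/i\le1$,
\[
\sum_{i=1}^r\theta_i\le4\sum_j\Big(\eta\tau_j+\sum_{v\in M}(Z_{jv}-\tau_j)_+\Big).
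\]
Take $\tau_j:=\norm{H_{j\cdot}}_2/\sqrt\eta$. Zero rows of $H$ contribute
nothing. For the other rows, integrating \eqref{eq:tail} gives
$\E(Z_{jv}-\tau_j)_+\le H_{jv}^2/\tau_j$. Hence
$\E\sum_i\theta_i\le8\sqrt\eta\,z_2^*$, and multiplying by $\frac54$ proves the
claim.
\end{proof}

\begin{theo}\label{thm:main}
Every real $2$-sparse matrix of rank $r\ge1$ has bases $T_1$ and $T_2$ with
\[
\norm{H_{T_1}}_{1,1}\le61\,z_1^*
\qquad\text{and}\qquad
\norm{H_{T_2}}_{2,1}\le760\sqrt{1+\ln r}\;z_2^* .
\]
For a scaled incidence matrix, the factors can be taken to be $3$ and
$10\sqrt{2(1+\ln r)}$.
\end{theo}

\begin{proof}
We may assume that $G(A)$ is connected. Suppose first that $r=m$. For $p=2$,
combine Proposition~\ref{prop:merge} with Theorem~\ref{thm:round}. For $p=1$,
give each $v$ its own chain from Lemma~\ref{lem:exit} with $S=\{v\}$. This
routing has cost $\sum_v\delta_v(\{v\})=z_1^*$, and Theorem~\ref{thm:round}
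applies.

Suppose now that $r<m$, as is the case for a scaled incidence matrix.
Lemma~\ref{lem:red}(a) settles $p=1$. For $p=2$, use Lemma~\ref{lem:red}(b) to
choose $u$ with $z_2^*(A^u)\le\sqrt2\,z_2^*(A)$. Because $h^\top A=0$, every
move from $x$ to $y$ has gain $h_x/h_y$. So a cycle would have gain $1$, and
routings of $A^u$ have no cycles. The routing of Proposition~\ref{prop:merge}
is therefore tidy, and Lemmas~\ref{lem:uncross} and~\ref{lem:route} turn it
into a basis at no extra cost. Lemma~\ref{lem:red}(b) transfers the bound to
$A$.
\end{proof}

\begin{rema}[Computation]
Merging solves at most $r^2$ linear programs \eqref{eq:delta} and creates at
most $r^2$ nodes. It never uses the minimizer $H$. For rational $A$, the
logarithms of the loads are polynomially bounded in the input size, so
polynomially many copies suffice in Lemma~\ref{lem:tidy}. Every other operation
of Section~\ref{sec:round} deletes a node. The vertex $u$ of
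Lemma~\ref{lem:red} can be sampled. Thus the bounds of Theorem~\ref{thm:main}
are achieved in expectation with polynomially many arithmetic operations,
comparisons, square roots, and random choices.
\end{rema}

Let $A$ be the incidence matrix of a connected graph, and let $\omega\ge0$ be
edge conductances whose support connects all $m$ vertices. The sum of the
effective resistances over all pairs of vertices is
$\mathcal R(\omega)=m\tr\big((A\Diag(\omega)A^\top)^\dagger\big)$. The problem
studied in \cite{GBS} is to minimize it subject to $\sum_j\omega_j=1$.

\begin{coro}\label{cor:res}
Some feasible $\omega$ supported on a spanning tree has $\mathcal R(\omega)$
within a factor $200(1+\ln r)$ of the minimum.
\end{coro}

\begin{proof}
By Thomson's principle,
$\mathcal R(\omega)=m\min\{\sum_j\norm{H_{j\cdot}}_2^2/\omega_j:AH=\Pi\}$,
where $H_{j\cdot}=0$ if $\omega_j=0$. For fixed $H$, the Cauchy--Schwarz
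inequality shows that the minimum of the sum over $\omega$ is
$\norm H_{2,1}^2$. So the optimum is $m(z_2^*)^2$, and the optimum on a tree
$T$ is $m\,z_2(T)^2$.
\end{proof}

\section{Limits of the guarantee}\label{sec:limits}

We first explain why the basis was not chosen by volume.

\begin{exam}\label{ex:vol}
Let $A$ be the incidence matrix of a connected graph, and let edge $j$ of a
spanning tree $T$ cut off a set $S_j$ of $s_j$ vertices. Summing the rows $S_j$
of $AH_T=\Pi$ shows that row $j$ of $H_T$ is $\pm\mathbf 1_{S_j}^\top\Pi$. Thus
\begin{equation}\label{eq:tree}
z_1(T)=\sum_{j\in T}2s_j(1-s_j/m),\qquad
z_2(T)=\sum_{j\in T}\sqrt{s_j(1-s_j/m)}.
\end{equation}
By total unimodularity, all spanning trees have the same volume. In the
complete graph, comparing a Hamiltonian path with a star therefore exhibits a
global volume maximizer with loss $\Omega(r)$ for $p=1$ and $\Omega(\sqrt r)$
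for $p=2$. On a cycle, every basis has certificate $\rho(T)=r$.
\end{exam}

The next result shows that the orders in Theorem~\ref{thm:main} and
Corollary~\ref{cor:res} are best possible.

\begin{prop}\label{prop:grid}
For each integer $J\ge1$, every spanning tree of the $2^{J+2}\times2^{J+2}$
grid has $z_2(T)/z_2^*\ge\sqrt J/25$. Moreover, if $k\ge r$ and
\[
J:=\Big\lfloor\log_4\frac r{32(k-r+1)}\Big\rfloor\ge1,
\]
then there is an incidence matrix of rank $r$, with more than $k$ columns, on
which every $k$-subset of rank $r$ has $z_2(K)/z_2^*\ge\sqrt J/60$.
\end{prop}

\begin{proof}
\emph{The optimum.} Put $t:=2^{J+2}$ and $m:=t^2$. The Laplacian $AA^\top$ of
the grid has the eigenvalues
\[
4\sin^2\frac{\pi i}{2t}+4\sin^2\frac{\pi i'}{2t}\ge\frac{4(i^2+i'^2)}m,
\qquad0\le i,i'<t.
\]
Grouping by $l=\max\{i,i'\}$ gives
$\norm{A^\dagger}_F^2\le\frac m4\sum_{l=1}^{t-1}(2l+1)/l^2
\le\frac34m(1+\ln t)$. There are fewer than $2m$ edges, so
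$z_2^*\le\sqrt{2m}\,\norm{A^\dagger}_F\le2.2\,m\sqrt J$.

\emph{The trees.} Root $T$ at a centroid, so that the number $s_j$ of vertices
below edge $j$ is at most $m/2$. By \eqref{eq:tree},
$z_2(T)\ge\Sigma/\sqrt2$, where
\[
\Sigma:=\sum_{j\in T}\sqrt{s_j}=\sum_{v\in M}\sum_{j\in P_v}s_j^{-1/2}
\]
and $P_v$ is the path from $v$ to the root. For $1\le i\le J$, the root and the
edges with $s_j\ge4^i$ form a subtree $T_i$. Let $n_i$ be its number of edges.
Then $\sum_i2^in_i\le2\Sigma$. Building $T_i$ one edge at a time shows that at
most $4^{i+1}+2^{i+1}n_i\le m/4+2^{i+1}n_i$ grid points are at
$\ell_\infty$-distance less than $2^i$ from its vertices. For every other $v$,
the first $2^i$ edges of $P_v$ lie outside $T_i$. Those in positions
$2^{i-1}+1,\ldots,2^i$ contribute at least $1/2$ to the inner sum. These ranges
of positions are disjoint, so
\[
\Sigma\ge\sum_{i=1}^J\frac12\Big(\frac34m-2^{i+1}n_i\Big)\ge\frac38mJ-2\Sigma .
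\]
Hence $z_2(T)\ge mJ/(8\sqrt2)$, which proves the first claim.

\emph{Extra rows.} Take $g:=\lfloor r/(m-1)\rfloor\ge2(k-r+1)$ disjoint copies
of this grid, and add fewer than $m$ isolated edges to reach rank $r$. There
are $r+g(t-1)^2>k$ edges. A $k$-subset of rank $r$ contains a spanning tree of
each component and only $k-r$ further edges. So in at least $g/2$ grids it is
just a spanning tree, and $z_2(K)\ge gmJ/(16\sqrt2)$. On the other hand,
$z_2^*\le2.2\,gm\sqrt J+m/\sqrt2\le2.6\,gm\sqrt J$.
\end{proof}

Finally, we show that a third nonzero per column changes the answer. We use
three facts, in which the $\kappa_i$ are positive absolute constants.
\begin{enumerate}
\item By \cite[Theorem~1.2]{Szarek}, for $q\le s/2$ the $q$ smallest singular
values of an $s\times s$ standard Gaussian matrix are at most
$\kappa_1q/\sqrt s$, except with probability $\kappa_2e^{-\kappa_3q^2}$.
\item If $y$ is uniform on the unit sphere of $\R^s$, then
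$\Pr(\norm y_1\le\epsilon\sqrt s)\le(\kappa_4\epsilon)^s$. Indeed, this
probability is at most the volume of the $\ell_1$-ball of radius
$\epsilon\sqrt s$ divided by that of the Euclidean unit ball.
\item If $R$ is an $s\times2s$ standard Gaussian matrix and $s\ge2$, then
$\E\norm{R^\dagger}_F^2=s/(s-1)$, by the formula for the mean of an inverse
Wishart matrix.
\end{enumerate}

\begin{prop}\label{prop:three}
There is $\kappa>0$ such that, for arbitrarily large $r$, some $3$-sparse
matrix of rank $r$ has $z_p(T)\ge\kappa r^{1/8}z_p^*$ for every basis $T$ and
for both $p=1$ and $p=2$.
\end{prop}

\begin{proof}
\emph{A dense instance.} Let $s$ be large, and let $R$ be as in fact (3). It
has at most $4^s$ square submatrices $B$ of order $s$, almost surely all
nonsingular. Take $q$ to be a sufficiently large constant times $\sqrt s$,
rounded up, and take $\epsilon$ to be a sufficiently small constant. By
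rotation invariance, each right singular vector of $B$ and each normalized row
of $B^{-1}$ is uniform on the sphere, up to sign. So the three facts, Markov's
inequality, and a union bound give an $R$ with $\norm{R^\dagger}_F\le2$ for
which every $B$ has the following two properties. Its $q$ smallest singular
values are at most an absolute constant $\kappa_5$, and all $2s$ unit vectors
just mentioned have $\ell_1$-norm at least $\epsilon\sqrt s$.

If $y_1,\ldots,y_q$ are the right singular vectors for these singular values,
then
\[
\norm{B^{-1}}_{2,1}\ge\frac1{\kappa_5}\sum_{i=1}^s\Big(\sum_{l=1}^qy_l(i)^2\Big)^{1/2}
\ge\frac1{\kappa_5\sqrt q}\sum_{l=1}^q\norm{y_l}_1=\Omega(s^{3/4}).
\]
Also $\norm{B^{-1}}_{1,1}\ge\epsilon\sqrt s\,\norm{B^{-1}}_{2,1}=\Omega(s^{5/4})$.
Because $\norm{R^\dagger}_{2,1}=O(\sqrt s)$ and $\norm{R^\dagger}_{1,1}=O(s)$,
every basis of $R$ has loss $\Omega(s^{1/4})$ for both norms.

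\emph{Splitting the variables.} Let $A_\beta$ be the matrix of the following
linear forms in the variables $\xi_{ij}$, $i\le s$, $j\le2s$:
\[
\sum_jR_{ij}\xi_{ij}\quad(i\le s),\qquad
\beta(\xi_{ij}-\xi_{i+1,j})\quad(i<s,\ j\le2s).
\]
It is $3$-sparse and has full row rank $r=2s^2-s$. In the first $s$ columns of
any right inverse, row $(i,j)$ equals $Y_{j\cdot}$ for some $Y$ with $RY=I$.
Every such $Y$ occurs, and the remaining columns can be chosen to be
$O(1/\beta)$. Hence $z_p^*(A_\beta)\to s\,z_p^*(R)$ as $\beta\to\infty$.

The null vectors of $A_\beta$ are given by $\xi_{ij}=\zeta_j$ with $R\zeta=0$.
A basis $T$ omits $s$ variables, and no nonzero null vector vanishes on all of
them. So they involve $s$ distinct indices $j$. The matrix $Y$ belonging to
$H_T$ therefore has $s$ zero rows, and its other rows form some $B^{-1}$. Thus
$z_p(T;A_\beta)\ge s\norm{B^{-1}}_{p,1}$. For large $\beta$, the loss is
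$\Omega(s^{1/4})=\Omega(r^{1/8})$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

For real matrices with two nonzeros per column, using the fewest possible rows
costs, in the worst case, a constant factor in the $1$-norm and a factor of
order exactly $\sqrt{\log r}$ in the $2{,}1$-norm. With three nonzeros it can
cost a power of $r$. We have not tried to optimize the constants in
Theorem~\ref{thm:main} or the exponent in Proposition~\ref{prop:three}.

One range of $k$ is not settled. Proposition~\ref{prop:grid} and the bound
$\sqrt{k/(k-r+1)}$ obtained from \cite{NST} show that the worst-case
$2{,}1$-norm loss on $2$-sparse matrices stays bounded precisely when
$k-r=\Omega(r)$. It has order $\sqrt{\log r}$ when $k-r\le r^{1-\epsilon}$.
Between these ranges, we do not know whether the lower bound of order
$\sqrt{\log(r/(k-r+1))}$ is tight.

\begin{thebibliography}{99}\small
\bibitem{AN} I.~Abraham and O.~Neiman. Using petal-decompositions to build a
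low stretch spanning tree. \emph{SIAM J. Comput.} 48, 2019.
\bibitem{AMO} R.~K. Ahuja, T.~L. Magnanti and J.~B. Orlin. \emph{Network
Flows}. Prentice Hall, 1993.
\bibitem{AKPW} N.~Alon, R.~M. Karp, D.~Peleg and D.~West. A graph-theoretic
game and its application to the $k$-server problem. \emph{SIAM J. Comput.} 24,
1995.
\bibitem{BCM} M.~Bernot, V.~Caselles and J.-M. Morel. \emph{Optimal
Transportation Networks}. Lecture Notes in Mathematics 1955, Springer, 2009.
\bibitem{Elfving} G.~Elfving. Optimum allocation in linear regression theory.
\emph{Ann. Math. Statist.} 23, 1952.
\bibitem{FL} M.~Fampa and J.~Lee. Row-sparse ah-symmetric reflexive generalized
inverses with a few extra rows: local search with approximation guarantees.
arXiv:2611.09719, 2026.
\bibitem{GBS} A.~Ghosh, S.~Boyd and A.~Saberi. Minimizing effective resistance
of a graph. \emph{SIAM Rev.} 50, 2008.
\bibitem{GE} A.~Goel and D.~Estrin. Simultaneous optimization for concave
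costs: single sink aggregation or single source buy-at-bulk.
\emph{Algorithmica} 43, 2005.
\bibitem{JP} M.~J\"unger and W.~Pulleyblank. New primal and dual matching
heuristics. \emph{Algorithmica} 13, 1995.
\bibitem{MMP} A.~Meyerson, K.~Munagala and S.~Plotkin. Cost-distance: two
metric network design. \emph{SIAM J. Comput.} 38, 2008.
\bibitem{NST} A.~Nikolov, M.~Singh and U.~Tantipongpipat. Proportional volume
sampling and approximation algorithms for A-optimal design. arXiv:1802.08318,
2018.
\bibitem{Penrose} R.~Penrose. A generalized inverse for matrices. \emph{Proc.
Cambridge Philos. Soc.} 51, 1955.
\bibitem{PFLX24} G.~Ponte, M.~Fampa, J.~Lee and L.~Xu. On computing sparse
generalized inverses. \emph{Oper. Res. Lett.} 52, 2024.
\bibitem{PFLX25} G.~Ponte, M.~Fampa, J.~Lee and L.~Xu. Good and fast row-sparse
ah-symmetric reflexive generalized inverses. \emph{Open J. Math. Optim.}, 2025.
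\bibitem{SP} G.~Sagnol and E.~Pauwels. An unexpected connection between Bayes
A-optimal designs and the group lasso. arXiv:1809.01931, 2018.
\bibitem{Szarek} S.~J. Szarek. Condition numbers of random matrices.
\emph{J. Complexity} 7, 1991.
\bibitem{Talwar} K.~Talwar. The single-sink buy-at-bulk LP has constant
integrality gap. In \emph{Proceedings of IPCO}, 2002.
\bibitem{Wong} R.~T. Wong. Worst-case analysis of network design problem
heuristics. \emph{SIAM J. Algebraic Discrete Methods} 1, 1980.
\bibitem{XFLP} L.~Xu, M.~Fampa, J.~Lee and G.~Ponte. Approximate 1-norm
minimization and minimum-rank structured sparsity for various generalized
inverses via local search. \emph{SIAM J. Optim.} 31, 2021.
\bibitem{Zangwill} W.~I. Zangwill. Minimum concave cost flows in certain
networks. \emph{Management Sci.} 14, 1968.
\end{thebibliography}

\end{document}
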